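# A Short Proof of the Greedy Guarantee for Delay Minimization in Small Cell Networks with Joint Transmissions and Homogeneous SNRs

Claude

*Autonomous unpublished manuscript*

***Abstract*—When small cells overlap, a cached file can shorten a download by avoiding a backhaul fetch or by adding a transmitter to a Coordinated Multi-Point (CoMP) joint transmission. Ricardo, Tuholukova, Neglia, and Spyropoulos showed that, for equal-size files and equal Signal-to-Noise Ratios (SNRs) on all usable links, greedy placement attains at least half of the optimal average delay saving. We give a short, self-contained proof of this theorem under the same assumptions. It rests on one identity: the delay saved by $k$ nearby copies of a file is the sum of the $k$ largest entries of a fixed list, made of the backhaul delay and the successive gains from joint transmission. This identity replaces the separate monotonicity proof and the four-case submodularity proof. A classical charging argument, given in full, then yields the factor $\frac12$.**

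***Index Terms*—Edge caching, CoMP, greedy algorithm, approximation guarantee.**

## I. Introduction

In a dense cellular network, a user is often within range of several base stations (BSs) that have their own caches. Storing different files at these BSs spares more requests the backhaul delay. Storing the same file lets them transmit it together at a higher rate. A static allocation must balance the two benefits.

Ricardo *et al.* [1] study this trade-off in a model where the network may fetch one extra copy even after a cache hit. Their main theorem [1, Theorem III.4] says that, with equal-size files and homogeneous SNRs, their algorithm GreedyAD achieves half of the best possible delay saving.

The optional fetch is what makes the analysis delicate. It turns the delay into a minimum of two convex functions of the number of copies, and such a minimum need not be convex. We observe that choosing between the two delivery modes amounts to choosing the $k$ largest entries of a list. Diminishing returns then follow by sorting the list.

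### A. Related Work

For caching without joint transmissions, [2] derives the factor $\frac12$ by casting placement as monotone submodular maximization over a partition matroid. Reference [3] carries this approach to joint transmissions, under a condition on the backhaul delay (see the account in [4]). The authors of [5] obtain the same factor in a related model, where the backhaul is used only on a miss and misses are assumed slower than hits.

The closest work is [1], which allows any backhaul delay. Its proof establishes convexity of the transmission time by differentiation and proves monotonicity of the objective. It then shows that the better delivery mode switches at most once as copies are added, and checks submodularity in four cases. It concludes by citing the matroid property of the constraints and a general theorem on greedy maximization.

Two ideas used below are classical. Charging the optimal placements to the greedy steps goes back to Fisher, Nemhauser, and Wolsey [6]; see also [7], [8]. Our list identity is an instance of the fact that infimal convolution of convex sequences merges their slopes in sorted order; see [9] for infimal convolution in discrete convex analysis. Our contribution is to recognize this structure in the delay model of [1], where to our knowledge it has not been used. The proof does not invoke any cited result.

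### B. Paper Contribution and Organization

For the model of [1] with homogeneous SNRs:

- We give an explicit formula for the delay saved by any number of copies (Lemma III.1).
- We deduce the $\frac12$ guarantee for every topology, popularity distribution, and backhaul delay (Theorem III.2). The proof needs no derivatives or matroid theory, and never determines which delivery mode is used.

Section II recalls the model, Section III proves the theorem, and Section IV compares the proof with the original one. Appendix I proves the single lemma.

## II. System Model and Operation

We follow [1] and write $[n]=\{1,\dots,n\}$. There are $B$ BSs, $U$ user equipments (UEs), and $F$ files of $M$ bits each. Every BS can store $C\ge1$ files. A request comes from a uniformly chosen UE and asks for file $f$ with probability $p_f$.

A *placement* $(b,f)\in V=[B]\times[F]$ stores file $f$ at BS $b$. An *allocation* is any set $X\subseteq V$. It is *feasible* if it stores at most $C$ files at each BS.

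UE $u$ reaches a nonempty set $I_u$ of BSs, and we put $n_u=|I_u|$. The number of copies of $f$ within its reach is

$$k_{u,f}(X)=|\{b\in I_u:(b,f)\in X\}|.$$

In the *homogeneous SNR regime*, every usable link has SNR $g>0$. With bandwidth $W$, a joint transmission by $k\ge1$ BSs takes time

$$t(k)=\frac{M}{W\log_2(1+kg)}. \tag{1}$$

Let $d_B\ge0$ be the backhaul delay. When $k$ copies of the requested file are within reach of $u$, there are two delivery modes:

- *Transmit at once*, available if $k\ge1$, with delay $t(k)$.
- *Fetch one more copy and then transmit*, available if $k<n_u$, with delay $d_B+t(k+1)$.

The experienced delay $d_u(k)$, for $0\le k\le n_u$, is the smallest delay of an available mode. This agrees with [1, (14)–(15)]. In particular, a miss costs $d^{(0)}=d_B+t(1)$.

## III. Approximating the Optimal Static Allocation

**Problem 1** (Average Delay Saving Maximization [1, Problem 2])**.** Find a feasible allocation $X$ that maximizes

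$$\bar s(X)=\frac1U\sum_{u\in[U]}\sum_{f\in[F]}p_f\Big(d^{(0)}-d_u\big(k_{u,f}(X)\big)\Big). \tag{2}$$

Formula (2) also defines $\bar s$ on infeasible allocations, and $\bar s(\emptyset)=0$. The *gain* of a placement $e\notin X$ is

$$\Delta(e\mid X)=\bar s(X\cup\{e\})-\bar s(X).$$

Such a placement is *admissible* if $X\cup\{e\}$ is feasible.

**Algorithm 1** (GreedyAD [1])**.** Start with $X=\emptyset$. While some admissible placement has positive gain, add an admissible placement of largest gain, breaking ties arbitrarily.

The pseudocode in [1] also selects only positive gains, but loops until all caches are full. The rule above has the same output whenever that loop ends, and also covers instances where the positive gains run out earlier.

Let $\tau_j=t(j)-t(j+1)$ be the transmission time saved when a further BS joins $j$ transmitters.

**Lemma III.1.** *Fix a UE $u$, and let $w_{u,1}\ge\dots\ge w_{u,n_u}$ be the entries of the list*

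$$(d_B,\ \tau_1,\ \dots,\ \tau_{n_u-1})$$

*in sorted order. These entries are nonnegative, and*

$$d^{(0)}-d_u(k)=w_{u,1}+\dots+w_{u,k}\qquad(0\le k\le n_u). \tag{3}$$

See Appendix I for the proof.

**Theorem III.2** ([1, Theorem III.4])**.** *Assume homogeneous SNRs. If $X$ is an output of GreedyAD and $X^{\mathrm{OPT}}$ solves Problem 1, then*

$$\bar s(X)\ge\tfrac12\,\bar s(X^{\mathrm{OPT}}).$$

*Proof.* Adding a placement $e=(b,f)\notin Z$ to any allocation $Z$ gives one more copy of $f$ to each UE that reaches $b$, and changes nothing else. By (3),

$$\Delta(e\mid Z)=\frac{p_f}{U}\sum_{u:\,b\in I_u}w_{u,\,k_{u,f}(Z)+1}. \tag{4}$$

The lists are nonnegative and sorted, so *gains are nonnegative and never increase as $Z$ grows.*

Let $S_b$ be the total gain of the greedy steps that placed a file at $b$, so that $\sum_b S_b=\bar s(X)$. Every $e=(b,f)\notin X$ satisfies

$$\Delta(e\mid X)\le S_b/C. \tag{5}$$

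Indeed, if $b$ still has room at the end, the stopping rule gives $\Delta(e\mid X)=0$. Otherwise, $e$ was admissible at each of the $C$ steps that filled $b$, and its gain then was at least $\Delta(e\mid X)$. Each of those steps therefore gained at least $\Delta(e\mid X)$.

Now add the placements of $X^{\mathrm{OPT}}\setminus X$ to $X$ one at a time, ignoring capacities. At most $C$ of them are at any BS $b$. Since gains never increase, each of these gains at most $S_b/C$ by (5). Hence

$$\bar s(X^{\mathrm{OPT}})\le\bar s(X\cup X^{\mathrm{OPT}})\le\bar s(X)+\sum_bS_b=2\,\bar s(X),$$

where the first inequality holds because gains are nonnegative. □

*Remark 1.* The proof compares only placements at the same BS. It therefore also applies when the caches are filled greedily one after another, in any order, as in the locally greedy algorithm of [6], [8].

## IV. Discussion and Conclusions

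We have reproved the greedy guarantee of [1] under its original assumptions. The table shows what takes the place of each part of the original argument.

| Step in [1] | Step here |
|---|---|
| Convexity by derivatives and composition (Lemma I.1) | One subtraction, (6) |
| Monotonicity, the switch between modes, and four submodularity cases (Lemma III.2) | The list identity (3) |
| Matroid property (Lemma III.3) and the cited greedy theorem | The per-cache bound (5), proved directly |

The identity also explains why no condition on the backhaul delay is needed. Changing $d_B$ changes one entry of the list, and the copies still collect the entries from largest to smallest.

Equal SNRs are used to make the delay depend only on the number of copies within reach. With link-dependent SNRs, diminishing returns can fail [1, Appendix I-D], and we claim no guarantee in that regime.

## Appendix I: Proof of Lemma III.1

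By (1),

$$\tau_j=\frac MW\cdot\frac{\log_2\!\big(1+\frac{g}{1+jg}\big)}{\log_2(1+jg)\,\log_2(1+(j+1)g)}. \tag{6}$$

As $j$ grows, the positive numerator decreases and the positive denominator increases. Hence $\tau_1>\tau_2>\dots>0$.

Relative to $d^{(0)}=d_B+t(1)$, the two delivery modes save

$$\begin{aligned}
d_B+t(1)-t(k)&=d_B+\tau_1+\dots+\tau_{k-1} &&(k\ge1),\\
t(1)-t(k+1)&=\tau_1+\dots+\tau_k &&(k<n_u).
\end{aligned}$$

The first is the largest sum of $k$ list entries that include the entry $d_B$. The second is the largest sum of $k$ list entries that omit it. Each kind of selection exists exactly when the corresponding mode is available. The better available mode therefore saves the largest sum of any $k$ entries, which is (3). □
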